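# A Short Proof of the Contraction Inequality and Minimax Bounds under Functional Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local differential privacy (LDP) protects individuals by randomizing each record before it is collected, and functional LDP measures this protection by the errors of a hypothesis test. Lee, Ahn and Park (2023) based their minimax theory for functional LDP on a contraction inequality, which bounds the symmetrized Kullback–Leibler divergence of two output distributions by a power of the total variation distance of the inputs. In this paper, we prove that inequality in two elementary steps, starting from the definition of privacy. The argument gives a stronger bound: it removes the denominator of the original and lowers its constant. The private Le Cam bound follows at full strength. We also derive a private Assouad bound, after showing that its published statement needs a correction. As an application, we determine the order of the large-sample minimax risk of mean estimation under Gaussian LDP, including its dependence on the privacy parameter.

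## 1 Introduction

A statistician who receives only randomized records learns less than one who sees the raw data. Differential privacy (Dwork et al., 2006) specifies how much randomization is required, and minimax theory measures what it costs. In the local model, the two are linked by contraction inequalities (Duchi et al., 2018). These state that any two populations become hard to distinguish after their members pass through a private mechanism.

Functional differential privacy (Dong et al., 2022) expresses the requirement through a test. An adversary sees the output $Z$ of a mechanism $M$ and must choose between

$$H_0: Z\sim M(x') \quad\text{and}\quad H_1: Z\sim M(x).$$

The mechanism is $f$-FLDP if, for all inputs $x,x'$, every test of level $\alpha$ has type II error at least $f(\alpha)$.

Lee et al. (2023, Theorem 2) found the contraction inequality for this model. Suppose two input distributions are at total variation distance $\tau$ and have output densities $m_1,m_2$. Their theorem states that

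$$D_{kl}(m_1\|m_2)+D_{kl}(m_2\|m_1)\le c_{f,\kappa}\,\frac{\tau^{1+\kappa}}{(1-\tau)^{\kappa}} \tag{1}$$

for each $\kappa\in[0,1]$ such that the constant $c_{f,\kappa}$, defined in Section 3.1, is finite. This is the main theorem behind their lower bounds, and the purpose of the present work is to prove it simply.

### 1.1 Related Works

Under $\epsilon$-LDP, Duchi et al. (2018) bounded the left side of (1) by a multiple of $\tau^2$, and Asoodeh and Zhang (2024) obtained refinements through the $\chi^2$-divergence. Duchi and Ruan (2018) proved a bound of order $\tau^k$ when the $k$th absolute central moment of the likelihood ratio is bounded. Under $(\epsilon,\delta)$-LDP, contraction was studied by Asoodeh et al. (2021) and Nuradha et al. (2026).

Apart from Lee et al. (2023), the closest works are Balle et al. (2018, 2019). Our intermediate estimate (5) is not new: it follows from their results on privacy amplification, in particular from the advanced joint convexity of Balle et al. (2018, Theorem 2). We prove it directly by the classical bound of a difference of expectations by oscillation times total variation. The idea of integrating such estimates over a threshold is also known; see Sason and Verdú (2016) and the moment formula for privacy profiles in Balle et al. (2018).

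### 1.2 Our Contributions

Our main contribution is the proof of (1) in Section A.1. The first step applies the definition of privacy to one event for each threshold. The second step integrates one scalar inequality. No result on privacy or divergences is quoted. The proof also removes the factor $(1-\tau)^{-\kappa}$ and replaces $c_{f,\kappa}$ by a smaller constant (Theorem 2).

We then derive the Le Cam bound (Theorem 1), a corrected Assouad bound (Theorem 3), and bounds for mean estimation (Corollaries 1 and 2). These results carry the same numbers as their counterparts in Lee et al. (2023).

## 2 Backgrounds

A mechanism $M$ is a Markov kernel from $\mathcal X$ to $\mathcal Z$. We write $M(A\mid x)$ for the probability of the event $A$ on input $x$, and $M(P)$ for the output distribution when the input has distribution $P$. We use $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$, $a_+=\max\{a,0\}$ and $0^0=1$.

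### 2.1 Functional Local Differential Privacy

**Definition 2.1** (Dong et al., 2022; Lee et al., 2023). The trade-off function of two distributions $P,Q$ is

$$T(P,Q)(\alpha)=\inf\Big\{1-\int\phi\,dQ \;:\; 0\le\phi\le1,\ \int\phi\,dP\le\alpha\Big\}.$$

Given a trade-off function $f$, a mechanism is $f$-FLDP if $T(M(x'),M(x))\ge f$ for all $x,x'$. It is $\mu$-GLDP if this holds for the convex function $G_\mu=T(N(0,1),N(\mu,1))$.

For $t\ge0$, let

$$\delta_f(t)=\sup_{0\le\alpha\le1}\{1-t\alpha-f(\alpha)\}.$$

This function is nonnegative and nonincreasing. If $M$ is $f$-FLDP, the test $\phi=1_A$ gives $1-M(A\mid x)\ge f(M(A\mid x'))$. Taking $\alpha=M(A\mid x')$ in the supremum, we get

$$M(A\mid x)\le t\,M(A\mid x')+\delta_f(t)\qquad\text{for all }A,\ x,\ x'\text{ and }t\ge0. \tag{2}$$

Our lower bounds use privacy only through (2).

### 2.2 Private Minimax Risk

Let $X_1,\dots,X_n$ be i.i.d. from $P\in\mathcal P$. A sequential mechanism draws $Z_i$ from $M_i(\cdot\mid X_i,Z_1,\dots,Z_{i-1})$. It belongs to the class $M_f$ if each $M_i$ is $f$-FLDP in $X_i$ for every value of the earlier outputs. We write $M_\mu$ when $f=G_\mu$.

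**Definition 2.2** (Private minimax risk). For a parameter $\theta(P)\in\Theta$, a metric $\rho$ and a nondecreasing function $\Phi\ge0$,

$$\mathcal R_n(\theta(\mathcal P),\Phi\circ\rho,M_f)=\inf_{M\in M_f}\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P\,\Phi\big(\rho(\hat\theta(Z_1,\dots,Z_n),\theta(P))\big).$$

## 3 Minimax Risk Analysis Under FLDP

This section states the results. Their proofs are in the supplementary material below, beginning with that of Theorem 2.

### 3.1 Le Cam's Bound and the Contraction Inequality

Put $b_\kappa=\kappa^\kappa(1-\kappa)^{1-\kappa}$. The constant of Lee et al. (2023) and the constant used here are

$$c_{f,\kappa}=2(1+\kappa)b_\kappa\int_0^\infty t^{\kappa-1}\delta_f(t)\,dt,\qquad \tilde c_{f,\kappa}=2(1+\kappa)b_\kappa\int_0^\infty t^{\kappa-1}\delta_f(1+t)\,dt .$$

Since $\delta_f$ is nonincreasing, $\tilde c_{f,\kappa}\le c_{f,\kappa}$.

The original statements also allow $\kappa=0$, but their hypothesis never holds in that case. Indeed, $f(1)=0$ gives $\delta_f(t)\ge1-t$, so $c_{f,0}=\infty$. We therefore lose nothing by assuming throughout that **$0<\kappa\le1$ and $\tilde c_{f,\kappa}<\infty$**.

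**Theorem 1** (Private Le Cam's bound). *If $P_1,P_2\in\mathcal P$ satisfy $\rho(\theta(P_1),\theta(P_2))\ge2\eta>0$, then*

$$\mathcal R_n(\theta(\mathcal P),\Phi\circ\rho,M_f)\ge\frac{\Phi(\eta)}2\left[1-\sqrt{\frac n2\,\tilde c_{f,\kappa}\,\|P_1-P_2\|_{TV}^{1+\kappa}}\right].$$

This implies Theorem 1 of Lee et al. (2023), in which the quantity under the root is $n$ times the right side of (1).

For $k>1$, let $\mathcal P_k$ consist of the distributions on $\mathbb R$ with $\mathbb E|X|^k\le1$, and let $\theta(P)$ be the mean.

**Corollary 1** (Univariate mean estimation). *For every $n$,*

$$\mathcal R_n(\theta(\mathcal P_k),|\cdot|^2,M_f)\ge\tfrac14\max\{1,\,2n\tilde c_{f,\kappa}\}^{-\frac{2(k-1)}{k(1+\kappa)}}.$$

The change of constant matters under Gaussian privacy. There $c_{G_\mu,1}=2e^{\mu^2}$, whereas $\tilde c_{G_\mu,1}\le2(e^{\mu^2}-1)$ tends to zero with $\mu$. The resulting lower bound has the correct order at every privacy level.

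**Corollary 2.** *For every $\mu>0$ and $k>1$, there is $n_0(\mu,k)$ such that, for $n\ge n_0(\mu,k)$,*

$$\tfrac1{16}\big(n(e^{\mu^2}-1)\big)^{-\frac{k-1}k}\le\mathcal R_n(\theta(\mathcal P_k),|\cdot|^2,M_\mu)\le6\big(n(e^{\mu^2}-1)\big)^{-\frac{k-1}k}.$$

A lower bound of this order can also be deduced from Duchi and Ruan (2018). The upper bound comes from the procedure below. It combines truncation and randomized rounding, as in Duchi et al. (2018), with the classical likelihood-ratio estimate of a mixture weight.

1. Set $H=(n(e^{\mu^2}-1))^{1/(2k)}$. Let $u_0=0$, $u_1$ and $u_{-1}$ be the vertices of an equilateral triangle of side $\mu$ in $\mathbb R^2$.
2. Let $B_i=\operatorname{sign}(X_i)$ with probability $\min\{|X_i|/H,1\}$, and $B_i=0$ otherwise. Release $Z_i\sim N(u_{B_i},I_2)$.
3. With $L_{\pm1}(z)=\exp(\langle u_{\pm1},z\rangle-\mu^2/2)$, return
$$\hat\theta=\frac Hn\sum_{i=1}^nY_i,\qquad Y_i=\frac{L_1(Z_i)-L_{-1}(Z_i)}{e^{\mu^2}-e^{\mu^2/2}}.$$

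For mean estimation with large $n$, this settles the dependence on $\mu$ that Lee et al. (2023) left open. It also shows that the factor $e^{\mu^2/2}$ in the lower bound of their Corollary 2 should read $e^{\mu^2}$.

The lower bounds above rest on the following main theorem. Let $m_1,m_2$ be densities of $M(P_1),M(P_2)$ with respect to a common measure, such as $M(P_1)+M(P_2)$.

**Theorem 2** (Contraction). *For every $f$-FLDP mechanism $M$ and all distributions $P_1,P_2$ on $\mathcal X$,*

$$D^{sy}_{kl}(m_1\|m_2):=D_{kl}(m_1\|m_2)+D_{kl}(m_2\|m_1)\le\tilde c_{f,\kappa}\,\|P_1-P_2\|_{TV}^{1+\kappa}.$$

*In particular, (1) holds.*

### 3.2 Assouad's Bound

A family $\{P_v\}_{v\in\{-1,1\}^d}\subset\mathcal P$ induces a $2\eta$-Hamming separation if some map $V:\Theta\to\{-1,1\}^d$ satisfies

$$\Phi(\rho(\theta,\theta(P_v)))\ge2\eta\sum_{j=1}^d1\{V(\theta)_j\ne v_j\}\qquad\text{for all }\theta\text{ and }v.$$

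Let $v^j$ be $v$ with its $j$th sign reversed, and put $\tau_{v,j}=\|P_v-P_{v^j}\|_{TV}$.

**Theorem 3** (Private Assouad's bound). *Under a $2\eta$-Hamming separation,*

$$\mathcal R_n(\theta(\mathcal P),\Phi\circ\rho,M_f)\ge d\eta\left[1-\sqrt{\frac{n\tilde c_{f,\kappa}}{2d}\sum_{j=1}^d2^{-d}\sum_v\tau_{v,j}^{1+\kappa}}\right]. \tag{3}$$

Theorem 3 of Lee et al. (2023) uses instead the distances $\bar\tau_j=\|P_{+j}-P_{-j}\|_{TV}$ between the mixtures $P_{\pm j}=2^{1-d}\sum_{v:v_j=\pm1}P_v$. It asserts that

$$\mathcal R_n(\theta(\mathcal P),\Phi\circ\rho,M_f)\ge d\eta\left[1-\sqrt{\frac{nc_{f,\kappa}}{d}\sum_{j=1}^d\frac{\bar\tau_j^{1+\kappa}}{(1-\bar\tau_j)^\kappa}}\right]. \tag{4}$$

Suppose that $P_v=P_0+\sum_jv_j\nu_j$ for signed measures $\nu_j$, as in the usual constructions for density estimation. Then $\tau_{v,j}=\bar\tau_j$, and (3) implies (4). Some restriction on the family is necessary.

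**Proposition 1.** *There is a Hamming-separated family with $d=3$ for which (4), with $f=G_1$ and $\kappa=1$, fails for every $n>640$.*

## 4 Comparison of Proofs

The supplement of Lee et al. (2023) was not available to us, so we do not compare with it line by line. We know of no other published proof of (1). We compare instead with the three routes suggested by the literature.

**Bounded likelihood ratios.** The proof of Duchi et al. (2018) bounds the output densities below by the pointwise infimum of the conditional densities. This infimum can vanish under $f$-FLDP. We take the infimum of the probability of a single event, so no conditional densities are needed. Pure privacy is still covered. For $\epsilon$-LDP, $\delta_f(t)=(e^\epsilon-t)_+/(e^\epsilon+1)$ when $t\ge1$, and Theorem 2 gives

$$D^{sy}_{kl}(m_1\|m_2)\le\frac{2(e^\epsilon-1)^2}{e^\epsilon+1}\,\tau^2 .$$

**Moments.** One can convert $f$ into a moment bound for likelihood ratios, apply Proposition 3 of Duchi and Ruan (2018), and convert back to the Kullback–Leibler divergence. This passes through a second contraction theorem and loses the constant. Under $\mu$-GLDP, that proposition bounds the $\chi^2$-divergence by $4(e^{\mu^2}-1)\tau^2$, which exceeds $c_{G_\mu,1}\tau^2$ once $e^{\mu^2}>2$.

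**Couplings.** One can decompose $P_1,P_2$ by a maximal coupling, apply advanced and then ordinary joint convexity (Balle et al., 2018), and insert the result into the integral representation of Sason and Verdú (2016). For $\kappa<1$, a further argument is then needed to reach the constant. The representation has weight $(2+s)/(1+s)^2$ at threshold $1+s$, and this is not bounded by the required $(1+\kappa)b_\kappa s^{\kappa-1}$, as $\kappa=s=1/2$ shows.

In our proof, Step 1 replaces the coupling and both convexity statements by one displayed line. Step 2 replaces the representation theorem and the further argument by an integral of powers of $t$.

## 5 Conclusion

The contraction inequality for functional LDP follows from the event bound (2) and elementary calculus. The proof also explains the constant: $b_\kappa$ comes from the arithmetic–geometric mean inequality, $1+\kappa$ from an integral of powers, and $2$ from exchanging the two distributions.

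Two limitations remain. We do not claim that $\tilde c_{f,\kappa}$ is the best possible constant. Also, Corollary 2 concerns large $n$ for each fixed $\mu$, and does not describe the risk when $\mu$ grows quickly with $n$.

## A Supplementary Material

### A.1 Proof of Theorem 2

Let $\tau=\|P_1-P_2\|_{TV}$. The case $\tau=0$ is trivial, so assume $\tau>0$ and put $w=(m_1-m_2)/\tau$.

**Step 1.** Fix $t\ge0$. Let $A=\{w>tm_2\}$, $g(x)=M(A\mid x)$ and $\ell=\inf_xg(x)$. By (2) with $1+t$ in place of $t$, we have $0\le g-\ell\le t\ell+\delta_f(1+t)$. The signed measure $P_1-P_2$ has total mass zero and its positive part has mass $\tau$, so

$$\int_Aw=\frac1\tau\int(g-\ell)\,d(P_1-P_2)\le t\ell+\delta_f(1+t).$$

Since $\ell\le\int g\,dP_2=\int_Am_2$, this gives

$$\int(w-tm_2)_+\le\delta_f(1+t). \tag{5}$$

**Step 2.** For $s>0$ we have $1+s\ge s^{1-\kappa}/b_\kappa$. This is clear for $\kappa=1$. Otherwise it is the weighted arithmetic–geometric mean inequality applied to $1+s=\kappa\cdot\frac1\kappa+(1-\kappa)\cdot\frac s{1-\kappa}$. Taking reciprocals and integrating gives $\log(1+s)\le b_\kappa s^\kappa/\kappa$.

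At any point where $m_1>m_2$, take $s=\tau w/m_2$ to obtain

$$(m_1-m_2)\log\frac{m_1}{m_2}\le\frac{b_\kappa\tau^{1+\kappa}}{\kappa}\,\frac{w^{1+\kappa}}{m_2^{\kappa}}=(1+\kappa)b_\kappa\tau^{1+\kappa}\int_0^\infty t^{\kappa-1}(w-tm_2)_+\,dt.$$

The equality follows by integrating $wt^{\kappa-1}-m_2t^\kappa$ over $[0,w/m_2]$. If $m_2=0$, all three expressions equal $+\infty$.

Integrating over $\{m_1>m_2\}$ and using Tonelli's theorem and (5), we get

$$\int_{m_1>m_2}(m_1-m_2)\log\frac{m_1}{m_2}\le\tfrac12\,\tilde c_{f,\kappa}\,\tau^{1+\kappa}.$$

Exchanging $P_1$ and $P_2$ gives the same bound on $\{m_2>m_1\}$. The two integrals add up to $D^{sy}_{kl}(m_1\|m_2)$. ∎

### A.2 Proofs of Theorems 1 and 3

These are the standard reductions to testing (Tsybakov, 2009; Duchi et al., 2018). They use two textbook facts (Polyanskiy and Wu, 2025).

- *Pinsker's inequality:* $\|Q-Q'\|_{TV}^2\le\frac12D_{kl}(Q\|Q')$.
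- *Chain rule:* if two kernels satisfy $D_{kl}(K(y)\|K'(y))\le C$ for all $y$, then the joint laws satisfy $D_{kl}(Q\otimes K\|Q'\otimes K')\le D_{kl}(Q\|Q')+C$.

Fix a mechanism in $M_f$ and an estimator $\hat\theta$. Let $Q_a$ be the law of $(Z_1,\dots,Z_n)$ when the data are drawn from $P_a$. Since $X_i$ is independent of the earlier outputs, the conditional law of $Z_i$ given those outputs is the image of $P_a$ under an $f$-FLDP mechanism that does not depend on $a$. Applying Theorem 2 at each of the $n$ steps, together with the two facts above, gives

$$\|Q_a-Q_b\|_{TV}\le\sqrt{\frac n2\,\tilde c_{f,\kappa}\,\|P_a-P_b\|_{TV}^{1+\kappa}}. \tag{6}$$

*Proof of Theorem 1.* Let $E=\{\rho(\hat\theta,\theta(P_1))<\eta\}$. On $E$, the triangle inequality gives $\rho(\hat\theta,\theta(P_2))\ge\eta$. The risks at $P_1$ and $P_2$ therefore sum to at least

$$\Phi(\eta)\,[Q_1(E^c)+Q_2(E)]\ge\Phi(\eta)\,[1-\|Q_1-Q_2\|_{TV}].$$

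The larger risk is at least half of this, and (6) completes the proof. ∎

*Proof of Theorem 3.* Let $\hat V=V(\hat\theta)$. By the separation, the risk averaged over $v$ is at least

$$\frac{2\eta}{2^d}\sum_{j,v}Q_v(\hat V_j\ne v_j)=\frac{\eta}{2^d}\sum_{j,v}\big[Q_v(\hat V_j\ne v_j)+Q_{v^j}(\hat V_j=v_j)\big]\ge\frac{\eta}{2^d}\sum_{j,v}\big[1-\|Q_v-Q_{v^j}\|_{TV}\big].$$

Apply (6) to each term. Concavity of the square root, applied to the average over the $d2^d$ pairs $(j,v)$, then gives (3). ∎

### A.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Set $\tau=\max\{1,2n\tilde c_{f,\kappa}\}^{-1/(1+\kappa)}$. Let $P_1$ put mass $\tau$ at $\tau^{-1/k}$ and the rest at $0$, and let $P_2$ be its reflection about $0$. Both lie in $\mathcal P_k$, their distance is $\tau$, and their means are $\pm\eta$ with $\eta=\tau^{(k-1)/k}$. The root in Theorem 1 is at most $1/2$, so the risk is at least $\eta^2/4$. ∎

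*Proof of Corollary 2.* Put $a=e^{\mu^2}-1$.

*Lower bound.* Let $L=e^{\mu N-\mu^2/2}$ with $N$ standard normal, so that $\mathbb EL=1$ and $\mathbb EL^2=e^{\mu^2}$. By the definitions of $G_\mu$ and $\delta_f$,

$$\delta_{G_\mu}(t)=\sup_{0\le\phi\le1}\mathbb E[\phi(N)(L-t)]=\mathbb E(L-t)_+.$$

Hence $c_{G_\mu,1}=2\mathbb EL^2=2e^{\mu^2}$ and $\tilde c_{G_\mu,1}=2\mathbb E[(L-1)_+^2]\le2a$. Corollary 1 with $\kappa=1$ gives the lower bound once $4na\ge1$.

*Privacy of the procedure.* Given a test $\phi$, let $\alpha_b$ be its expectation under $N(u_b,I_2)$. All distances $\|u_b-u_{b'}\|$ are at most $\mu$, so $1-\alpha_b\ge G_\mu(\alpha_{b'})$ for all $b,b'$. Average $b$ over the law of $B_i$ given $x$, and $b'$ over its law given $x'$. Jensen's inequality for $G_\mu$ then shows that the mechanism is $\mu$-GLDP.

*Bias.* We have $\langle u_1,u_{-1}\rangle=\mu^2/2$ and $\mathbb E[L_{\pm1}(Z_i)\mid B_i]=\exp\langle u_{\pm1},u_{B_i}\rangle$, so $\mathbb E[Y_i\mid B_i]=B_i$. Thus $\mathbb E\hat\theta$ is the mean of $X$ truncated to $[-H,H]$. The absolute bias is at most $\mathbb E[|X|1\{|X|>H\}]\le H^{1-k}$.

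*Variance.* For $b,b'\in\{-1,1\}$ we have $\mathbb E[L_b(Z_i)L_{b'}(Z_i)\mid B_i=0]=\exp\langle u_b,u_{b'}\rangle$. Therefore

$$\mathbb E[Y_i^2\mid B_i=0]=\frac2{e^{\mu^2}-e^{\mu^2/2}}\le\frac4a.$$

The number $C_\mu=\max_{b=\pm1}\mathbb E[Y_i^2\mid B_i=b]$ is finite and depends only on $\mu$. Also $\mathbb P(B_i\ne0)\le\mathbb E|X|/H\le1/H$. Since $na=H^{2k}$, the mean squared error is at most

$$H^{2-2k}+\frac{H^2}n\Big(\frac4a+\frac{C_\mu}H\Big)=(na)^{-\frac{k-1}k}\Big(5+\frac{aC_\mu}H\Big).$$

The upper bound follows once $n$ is large enough that $H\ge aC_\mu$. ∎

### A.4 Proof of Proposition 1

Let $\mathcal X=\{0,1\}$, and let $\mathcal P$ consist of the Bernoulli distributions $P_v$ with means

$$p_v=\frac12+\frac{v_1v_2+2v_1v_3+4v_1v_2v_3}{16},\qquad v\in\{-1,1\}^3.$$

We estimate the mean under squared loss. The map $v\mapsto(v_1v_2,v_1v_3,v_1v_2v_3)$ is a bijection of the cube, so the eight means are $1/16,3/16,\dots,15/16$.

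Let $V(\theta)$ index a mean nearest to $\theta$. If $V(\theta)\ne v$, then $(\theta-p_v)^2\ge1/256$. This is a $2\eta$-Hamming separation with $\eta=1/1536$.

For each $j$, every monomial in $p_v$ contains a coordinate other than $v_j$, so it averages to zero when $v_j$ is fixed. Hence $P_{+j}=P_{-j}$ and $\bar\tau_j=0$. Since $c_{G_1,1}=2e$ is finite, (4) would give $\mathcal R_n\ge3\eta=1/512$ for every $n$.

However, adding independent standard normal noise to each $X_i$ is $1$-GLDP, and the mean of the outputs has risk at most $5/(4n)$. This is less than $1/512$ when $n>640$. ∎
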